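\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\yy}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xrat}{\mathcal{X}_{\mathrm{rat}}}
\newcommand{\xlin}{\mathcal{X}_{\mathrm{lin}}}
\newcommand{\Qa}{\mathbb{Q}_{\mathrm{acc}}}
\newcommand{\Qs}{\mathbb{Q}_{\mathrm{sel}}}

\title{\Large Exact and Nearly Exact Conformal Inference under Unknown Covariate Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely a prediction set can meet its nominal marginal coverage under an unknown covariate shift, given labeled source data and unlabeled data from both domains. The likelihood ratio belongs to a known family, and the source distribution is arbitrary. Exact coverage is known to be possible for linear families, while existing guarantees for nonlinear families have polynomially decaying errors. We characterize the analytic families that admit useful sets with exact finite-sample coverage: they are the piecewise \emph{rational} ones, that is, piecewise ratios of linear families. For these, at almost every parameter, any consistent prediction set can be made exact by changing it with arbitrarily small asymptotic probability. Outside the rational part of a family, every exact procedure is uninformative. In particular, useful exact sets do not exist for logistic shifts with continuous features. We show that the minimax coverage error for logistic shifts is nevertheless \emph{doubly exponentially} small. With $d$ features and $n\gtrsim d\log(2d)$ observations of each kind, it is $\exp(-\exp(\Theta(n/d)))$. The algorithm attaining this rate never estimates the likelihood ratio, and the number of labels it needs does not depend on $d$. Without unlabeled target data, the error is at least $n^{-O(\log\log n)}$ once $d\gtrsim\log n$.
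\end{abstract}

\section{Introduction}

Conformal prediction turns any predictive model into a set-valued predictor with a distribution-free guarantee \citep{vovk2005}. From calibration data drawn i.i.d.\ from $\PP_1$, it builds a set $\hat C(X)$ that should contain the label $Y$ of a test point drawn from $\PP_2$. If $\PP_1=\PP_2$ and ties are broken at random, then $\PP[Y\in\hat C(X)]=1-\alpha$. This equality holds at every sample size and involves no unknown constants, which accounts for much of the appeal of the method.

Under covariate shift, the two distributions share the law of $Y\mid X$ but differ by a likelihood ratio $r=d\PP_{2,X}/d\PP_{1,X}$. The equality survives if $r$ is known \citep{tibshirani2019}, or if it lies in a known finite-dimensional linear space \citep{gibbs2025}. However, most models for $r$ are nonlinear. A standard practice is to train a logistic classifier on features $\Phi(x)\in\R^d$ to tell the domains apart, which amounts to assuming $r\propto\exp\langle\theta,\Phi\rangle$. The coverage guarantee then inherits the estimation error of $r$ \citep{leicandes2021}, typically of order $\sqrt{d/n}$.

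\citet{joshi2025} argued that coverage should not require an estimate of $r$. Their likelihood ratio regularized quantile regression (LR-QR) uses unlabeled target data only through averages of features. Its guarantee still has an error term that decays polynomially. This raises a more basic question:
\begin{center}
\emph{How much coverage error does an unknown likelihood ratio force, and when does it force none?}
\end{center}

We find that the answer depends on the algebraic identities that $r$ satisfies, and that it can be far smaller than the error of any estimate of $r$. We make three contributions.
\begin{itemize}
\item We characterize when exact coverage is possible with useful sets. Without target data, the family must be piecewise linear. With unlabeled target data, it is necessary and sufficient that the family be piecewise a ratio of linear families (Theorem~\ref{thm:exact}).
\item For logistic shifts, we give an algorithm with coverage error at most $\varepsilon$ whose sets are within a fixed tolerance of the oracle sets. It uses $O(d\log(2d)+d\log\log(1/\varepsilon))$ unlabeled points and $O(1)$ labels (Theorem~\ref{thm:upper}). It also gives group-conditional coverage without estimating $r$, which answers a question of \citet{joshi2025} for this model.
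\item We prove a matching lower bound, and show that nothing comparable is possible without unlabeled target data (Theorem~\ref{thm:lower}).
\end{itemize}
Section~\ref{sec:pf} sets up the problem, Section~\ref{sec:alg} develops the two algorithms, and Section~\ref{sec:theory} states the results. The appendix contains the proofs.

\subsection{Related work}

Weighted conformal prediction is due to \citet{tibshirani2019}; see \citet{li2026} for its finite-sample optimality when $r$ is known. \citet{gibbs2025} obtain exact coverage simultaneously over a linear class of shifts, with no target data. \citet{joshi2025} add target data to this approach through a regularizer. At equal sample sizes, their lower bound on coverage has slack of order $n^{-1/4}$, plus an approximation term.

Estimated weights are analyzed by \citet{leicandes2021}, \citet{park2022}, \citet{wang2026} and \citet{pournaderi2026}. \citet{qiu2023} and \citet{yang2024} give doubly robust methods, and show that finite-sample validity forces trivial sets when $r$ is unrestricted. The latter results are related to the impossibility of conditional coverage \citep{vovk2012,leiwasserman2014}. To our knowledge, all previous two-sided coverage bounds for nonlinear families decay polynomially. Several of these papers, including \citet{joshi2025}, control coverage conditionally on the calibration data. We study marginal coverage.

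Our methods use several classical ideas. \citet{rosenbaum1984} removes an unknown logistic parameter by conditioning on its sufficient statistic, which is effective for discrete covariates, and \citet{barber2022} develop approximate conditioning. \citet{park2022} calibrate on points chosen by rejection sampling. Unbiased estimation of polynomial functionals goes back to \citet{halmos1946} and underlies higher-order influence functions \citep{robins2008}. Rational functions also characterize which coins a finite automaton can simulate from a coin of unknown bias \citep{mossel2005}. The duality between moment matching and polynomials is a standard source of lower bounds \citep{lepski1999}. We use it to build an algorithm, together with the sign pattern bound of \citet{warren1968}.

\section{Problem formulation}\label{sec:pf}

\subsection{Preliminaries and notations}

The spaces $\xx$ and $\yy$ are standard Borel, $\yy$ contains two points called $0$ and $1$, and $0<\alpha\le1/2$. We are given a family $\{w_\theta:\theta\in\Theta\}$ of positive measurable functions on $\xx$. An \emph{instance} is a pair $(\PP_1,\theta)$, where $\PP_1$ is any distribution on $\xx\times\yy$ with $\E_1[w_\theta(X)]<\infty$. It defines
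\[
r=w_\theta/\E_1[w_\theta(X)],\qquad d\PP_2(x,y)=r(x)\,d\PP_1(x,y).
\]
Here $\E_i$ is expectation under $\PP_i$. The \emph{spread} of the instance is $\operatorname{ess\,sup}r/\operatorname{ess\,inf}r$.

The family is \emph{analytic} if $\Theta$ is a connected open subset of a Euclidean space and $W_x:\theta\mapsto w_\theta(x)$ is real analytic for every $x$. No smoothness in $x$ is required. The \emph{logistic family} of a measurable feature map $\Phi:\xx\to\R^d$ is $w_\theta=\exp\langle\theta,\Phi\rangle$, $\theta\in\R^d$.

\subsection{Problem statement}

As in \citet{joshi2025}, we observe three independent i.i.d.\ samples: $n_1$ labeled source points, $n_2$ unlabeled target points, and $n_3$ unlabeled source points. A procedure returns a possibly randomized set $\hat C(x)$ whose indicator is jointly measurable. Its \emph{coverage error} at an instance is
\[
\big|\PP[Y\in\hat C(X)]-(1-\alpha)\big|,
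\]
where $\PP$ averages over the data, the randomization, and an independent $(X,Y)\sim\PP_2$. The procedure is \emph{exact} if this error is zero at every instance.

The \emph{trivial set}, equal to $\yy$ with probability $1-\alpha$ and to $\emptyset$ otherwise, is exact. So we must also require the sets to be useful, and we do so in two ways. The first is to ask that $\hat C(X)$ usually coincide with a given \emph{pilot} set $C_0(X)$, fitted on independent data by any method. The second is to compare with an oracle. Fix a score $S:\xx\times\yy\to\R$, and let $q_u=\inf\{t:\PP_2[S(X,Y)\le t]\ge u\}$. For $0<\delta\le\alpha/2$, a procedure is \emph{$\delta$-accurate} at an instance if, with probability at least $1-\delta$,
\[
\{y:S(X,y)<q_{1-\alpha-\delta}\}\subseteq\hat C(X)\subseteq\{y:S(X,y)\le q_{1-\alpha+\delta}\}.
\]

\section{Algorithmic principles}\label{sec:alg}

In a linear family, the value of $r$ at a test point is typically a known linear combination of its values at source points. Hence source labels can stand in for the test label without bias. Unlabeled target data enlarge the set of identities that can be used in this way.

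\subsection{Our approach}

\textbf{From linear to multilinear identities.}
Replacing a source point $x_i$ by a target point multiplies the integrand of an expectation by $r(x_i)$. With several target points, we can therefore use any identity that has degree at most one in each $r(x_i)$. For example, suppose $1/r$ is affine in a scalar $x$. This family has an infinite-dimensional span, yet each member satisfies
\[
r(x_0)\big\{(x_1-x_0)r(x_1)+(x_0-x_2)r(x_2)\big\}=(x_1-x_2)r(x_1)r(x_2).
\]
From such identities we construct bounded random functions $a$ and $b$ of the unlabeled data. Their means $\bar a(x)=\E[a(x)]$ and $\bar b(x)=\E[b(x)]$ satisfy
\begin{equation}\label{eq:transfer}
r\,\bar a=\bar b\quad\text{at every instance.}
\end{equation}
A rough estimate of $r$ is used to scale the identity so that $\bar a\approx1$. Its accuracy has no effect on \eqref{eq:transfer}.

\textbf{Correcting a pilot set.}
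Let $\psi(x,y)=\one[y\in C_0(x)]-(1-\alpha)$. By \eqref{eq:transfer}, a labeled source point gives an unbiased estimate $b(X_1)\psi(X_1,Y_1)$ of $\E_2[\bar a\psi]$. Including $y$ with ``probability'' $1-\alpha+a(x)\psi(x,y)-b(X_1)\psi(X_1,Y_1)$ would thus be exact. This number may leave $[0,1]$, and clipping it creates bias. Algorithm~\ref{alg:exact} adds many small corrections and stops before the boundary is reached. Stopping preserves a martingale, so it creates no bias.

\begin{algorithm}[ht]
\caption{Exact correction of a pilot set}\label{alg:exact}
\textbf{Input:} pilot $C_0$; i.i.d.\ pairs $(a_t,b_t)$ satisfying \eqref{eq:transfer} and independent labeled source points $(X_t,Y_t)$, $t\in[T]$; tolerance $\kappa\in(0,1/4]$.
\begin{enumerate}
\item Set $\beta=\alpha\kappa/2$, $u_0\equiv0$ and $v_0=0$.
\item For $t\in[T]$, let $\gamma_t(x)=\one[-\beta\le u_{t-1}(x)\le1-2\kappa,\ |v_{t-1}|\le\beta]$, and set
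\[
u_t=u_{t-1}+\gamma_ta_t/T,\qquad v_t=v_{t-1}+\gamma_t(X_t)b_t(X_t)\psi(X_t,Y_t)/T.
\]
\end{enumerate}
\textbf{Return:} $\hat C(x)=\{y:U\le1-\alpha+u_T(x)\psi(x,y)-v_T\}$, with $U$ uniform on $[0,1]$.
\end{algorithm}

\textbf{Matching moments when no identity exists.}
The logistic family satisfies no multilinear identity at generic points. For it, we select source points that are almost exactly exchangeable with the test point.

Arrange covariates in an $M\times\ell$ array $(x_{t,i})$. Row $t$ has one target point, in a uniformly random column $\omega_t$, and $\ell-1$ source points. Given the array, $\omega\in[\ell]^M$ has law
\[
\pi_\theta(\omega)=\prod_{t=1}^M\pi_{\theta,t}(\omega_t)\propto\exp\langle\theta,\Sigma(\omega)\rangle,\qquad
\Sigma(\omega)=\sum_{t=1}^M\Phi(x_{t,\omega_t}),
\]
where $\pi_{\theta,t}(i)\propto w_\theta(x_{t,i})$. A \emph{plan} of degree $D$ consists of numbers $p_{t,i}(\omega)\in[0,1]$ with $\sum_{i\ne\omega_t}p_{t,i}(\omega)\le1$ such that
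\begin{equation}\label{eq:moments}
\sum_{\omega:\,\omega_t=i}p_{t,i}(\omega)f(\Sigma(\omega))=\sum_{\omega:\,\omega_t\ne i}p_{t,i}(\omega)f(\Sigma(\omega))
\end{equation}
for all $t,i$ and all polynomials $f$ of degree at most $D$. We read $p_{t,i}(\omega)$ as the probability of \emph{accepting} entry $(t,i)$ if it is a target point, and of \emph{selecting} it if it is a source point. Since $\pi_\theta$ is very close to a polynomial in $\Sigma$, each entry is almost exactly as likely to be accepted as to be selected.

We also need acceptance to be likely. Lemma~\ref{lem:plan} shows that \emph{every} array has a plan such that
\begin{equation}\label{eq:reject}
\sum_{t=1}^M\E_{\omega\sim\pi_\theta}[1-p_{t,\omega_t}(\omega)]\le\Gamma+2\sum_{t=1}^M\max_i\pi_{\theta,t}(i)
\quad\text{for all }\theta\in\R^d,\qquad \Gamma=d\log\frac{8eDM\ell^2}{d}.
\end{equation}
The error of polynomial approximation decays exponentially in $D$, while $\Gamma$ grows only logarithmically in $D$. This is the source of the double exponential.

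\subsection{Algorithm: moment-matched conformal prediction}

A \emph{block} is an array built around a query covariate. Draw a row $\tau\in[M]$ and $\omega\in[\ell]^M$ uniformly and independently. Put the query at $(\tau,\omega_\tau)$, and unlabeled target points at $(t,\omega_t)$ for $t\ne\tau$. Fill the rest of row $\tau$ with labeled source points, and all remaining entries with unlabeled source points. The plan of the block is the plan of least Euclidean norm satisfying \eqref{eq:reject}. It is computed from the array of covariates alone.

\begin{algorithm}[ht]
\caption{Moment-matched conformal prediction}\label{alg:mm}
\textbf{Input:} test covariate $x$; integers $k,D\ge1$, $\ell\ge2$ and $M\ge d$.
\begin{enumerate}
\item Build $k$ blocks from disjoint data, each with an unlabeled target point as its query. From each, select the labeled entry $(\tau,i)$, $i\ne\omega_\tau$, with probability $p_{\tau,i}(\omega)$, and select nothing with the remaining probability. Let $S_1,\dots,S_{k'}$ be the selected scores.
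\item Build one more block from fresh data with query $x$. Accept $x$ with probability $p_{\tau,\omega_\tau}(\omega)$.
\end{enumerate}
\textbf{Return:} the trivial set if $x$ is not accepted. Otherwise, with $U$ uniform on $[0,1]$, return
\[
\big\{y:\#\{j:S_j>S(x,y)\}+U\big(1+\#\{j:S_j=S(x,y)\}\big)>\alpha(k'+1)\big\}.
\]
\end{algorithm}

\section{Theoretical results}\label{sec:theory}

\subsection{Exact coverage}

\begin{definition}[Rational part]
For a finite-dimensional space $V$ of real analytic functions on $\Theta$, let
\[
R(V)=\{x\in\xx:\ W_x\,g=f\text{ for some }f,g\in V\text{ with }g\ne0\}.
\]
Given a distribution $\mu$ on $\xx$, choose $V_1\subseteq V_2\subseteq\cdots$ with $\mu(R(V_j))\to\sup_V\mu(R(V))$. The \emph{rational part} is $\xrat=\bigcup_jR(V_j)$. The family is \emph{piecewise rational} under $\mu$ if $\mu(\xrat)=1$. The \emph{linear part} $\xlin$ is defined in the same way from the sets $\{x:W_x\in V\}$.
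\end{definition}

Since $R(V)\cup R(V_j)\subseteq R(V+V_j)$, the rational part contains every $R(V)$ up to a null set. In a basis $h_1,\dots,h_v$ of $V$, the definition says that on $R(V)$,
\[
w_\theta(x)=\frac{\sum_jh_j(\theta)\phi_j(x)}{\sum_jh_j(\theta)\tilde\phi_j(x)}
\]
for some features $\phi_j,\tilde\phi_j$.

\begin{theorem}[Main result: Characterization of exact coverage]\label{thm:exact}
Consider an analytic family.
\begin{enumerate}
\item[(a)] Let $\hat C$ be exact, with any sample sizes. Consider any instance, and let $\mu=\PP_{1,X}$. For $\mu$-almost every $x\notin\xrat$, the probability $\PP[y\in\hat C(x)]$ is the same for all $y\in\yy$. If $n_2=0$, this holds for $\mu$-almost every $x\notin\xlin$.
\item[(b)] Fix $\eta>0$ and let $n_1=n_2=n_3=n$. There is an implementation of Algorithm~\ref{alg:exact}, depending only on the family, $\alpha$ and $\eta$, that is exact for every $n$ and every pilot. Suppose the family is piecewise rational under $\mu$. Then for Lebesgue-almost every $\theta$, at every instance $(\PP_1,\theta)$ with $\PP_{1,X}=\mu$,
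\[
\limsup_{n\to\infty}\PP[\hat C(X)\ne C_0(X)]\le\eta
\]
whenever the target coverage of the pilot $C_0=C_{0,n}$ tends to $1-\alpha$ in probability.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:exact} gives the proof. Exactness in (b) holds at every instance; the exceptional null set concerns only agreement with the pilot. The pilot may be LR-QR, a doubly robust set, or an oracle set of minimum size, provided that it is consistent.

Together, the two parts show that piecewise rationality is necessary and sufficient. Indeed, take $\PP_1[Y=0\mid X]=1-\alpha$ and the perfectly calibrated pilot $C_0\equiv\{0\}$. By (a), an exact procedure includes $0$ and $1$ equally often at almost every $x\notin\xrat$. So it differs from this pilot with probability at least $\PP_2[X\notin\xrat]/2$, at every sample size. If $\mu(\xrat)=0$, then every fixed label is included with probability $1-\alpha$, as it is by the trivial set.

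\textbf{Examples.} Let $h_\theta=\langle\theta,\Phi\rangle$. Rational families include the linear family $h_\theta$, and also:
\begin{itemize}
\item $1/h_\theta$, for a source sampled from the target with a linear selection probability;
\item $h_\theta/(1-h_\theta)$, for a linear probability model of the domain;
\item $h_\theta/h_{\theta'}$, when both domains are unknown mixtures of the same known subpopulations.
\end{itemize}
For the logistic family, $\xrat$ is the set where $\Phi(x)$ is an atom of the law of $\Phi(X)$. Thus this family is piecewise rational exactly when the features are discrete.

The exceptional parameters in (b) cannot be removed. For $w_\theta(x)=(1+\theta_1x)/(1+\theta_2x)$ and nonatomic $\mu$ on $(0,1)$, every exact procedure is uninformative when $\theta_1=\theta_2$. Appendix~\ref{app:examples} verifies the last two claims.

\subsection{Logistic shifts}

For the logistic family with continuous features, some coverage error is unavoidable. We now determine how much.

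\begin{theorem}[Main result: Doubly exponential coverage error]\label{thm:upper}
Let $\Phi:\xx\to\R^d$ and $S$ be arbitrary measurable maps. Let $B\ge1$, $0<\delta\le\alpha/2$ and $0<\varepsilon\le1/2$. The parameters of Algorithm~\ref{alg:mm} can be chosen from $(d,B,\delta,\varepsilon)$ so that it uses
\[
n_1\le C,\qquad n_2,n_3\le C\,d\log\big(2d\log(1/\varepsilon)\big),
\]
where $C$ depends only on $B$ and $\delta$, and so that the following hold.
\begin{enumerate}
\item[(a)] Its coverage error is at most $\varepsilon$ at every logistic instance of spread at most $1/\varepsilon$.
\item[(b)] It is $\delta$-accurate at every such instance with $r\le B$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:upper} gives the proof. There is no condition on the covariance of the features or on the law of $Y\mid X$. For $\varepsilon<\alpha$, running the algorithm at level $\alpha-\varepsilon$ gives coverage between $1-\alpha$ and $1-\alpha+2\varepsilon$.

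\begin{theorem}[Lower bounds]\label{thm:lower}
Call a procedure $\varepsilon$-good if its coverage error is at most $\varepsilon$ at all logistic instances of spread at most $e$, and it is $\delta$-accurate whenever $\theta=0$, where $\delta\le\alpha/2$. There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item[(a)] For every $d$, there are a $d$-dimensional feature map and a score for which every $\varepsilon$-good procedure satisfies
\[
\varepsilon\ge\exp\big(-\exp\{C(N/d+\log(2d))\}\big),\qquad N=n_1+n_2+n_3+1.
\]
\item[(b)] Let $n_1\ge3$ and $d\ge\log_2(16n_1)$. There are a $d$-dimensional feature map and a score for which every $\varepsilon$-good procedure with $n_2=0$ satisfies $\varepsilon\ge n_1^{-C\log\log n_1}$, whatever the value of $n_3$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} gives the proof. Taking $\log(1/\varepsilon)=e^{cn/d}$ in Theorem~\ref{thm:upper} and comparing with Theorem~\ref{thm:lower}(a) gives the minimax rate.

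\begin{corollary}[Minimax coverage error]
Fix $B\ge e$ and $\delta\le\alpha/2$, and consider logistic instances of spread at most $B$. Among procedures with $n_1=n_2=n_3=n$ that are $\delta$-accurate at all these instances, take the infimum of the worst-case coverage error. Let $\mathcal E(n,d)$ be its supremum over $d$-dimensional feature maps and scores. There are $c,C>0$, depending only on $B$ and $\delta$, such that for $n\ge Cd\log(2d)$,
\[
\exp\big(-e^{Cn/d}\big)\le\mathcal E(n,d)\le\exp\big(-e^{cn/d}\big).
\]
\end{corollary}

Algorithm~\ref{alg:mm} produces an almost exchangeable sample, so other conformal methods can be used in its last step. For i.i.d.\ data and possibly overlapping groups $G_1,\dots,G_J\subseteq\xx$, the randomized method of \citet[Section 4]{gibbs2025} satisfies $\E[\one[X\in G_j](\one[Y\in\hat C(X)]-(1-\alpha))]=0$ for every $j$.

\begin{corollary}[Group-conditional coverage under shift]\label{cor:group}
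In the setting of Theorem~\ref{thm:upper}(a), apply that method to the selected points in place of split conformal prediction, returning the trivial set if no point is selected. Then for every group of positive target probability,
\[
\big|\PP[Y\in\hat C(X)\mid X\in G_j]-(1-\alpha)\big|\le\varepsilon/\PP_2[X\in G_j].
\]
\end{corollary}

\section{Discussion and future work}

The estimation error of the likelihood ratio need not appear in marginal coverage. Unlabeled target data extend exact coverage from linear to rational families. For logistic shifts, they reduce the error from at least quasi-polynomial to doubly exponential.

These results describe statistical limits, and the algorithms are not yet practical. Both return $\emptyset$ or $\yy$ with small probability, and both assume a correctly specified family. A plan has $M\ell^{M+1}$ entries, which is polylogarithmic in $1/\varepsilon$ for fixed $d$ but at least exponential in $d$. We have not optimized the dependence on $\delta$, and the agreement with the pilot in Theorem~\ref{thm:exact}(b) is asymptotic.

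Several questions remain. What coverage error is attainable in time polynomial in $n$ and $d$? What is the minimax error when $n$ lies between $d$ and $d\log d$? What is the rate for analytic families that are neither rational nor logistic?

\appendix

\section{Notation and conventions}

For points $x_1,\dots,x_s$, a function $f$ on $\xx$, and $I\subseteq[s]$, write $f_I=\prod_{i\in I}f(x_i)$ and $W_I=\prod_{i\in I}W_{x_i}$. Let
\[
\mathcal V_j(x_{1:s})=\operatorname{span}\{W_I:I\subseteq[s],\ |I|=j\}.
\]
We say that $x_0$ is \emph{determined} by $x_{1:s}$ if, for some $j$,
\begin{equation}\label{eq:relation}
W_{x_0}A=A'\quad\text{with }0\ne A\in\mathcal V_j(x_{1:s})\text{ and }A'\in\mathcal V_{j+1}(x_{1:s}).
\end{equation}
Adding points to $x_{1:s}$ preserves this property.

A nonzero real analytic function on $\Theta$ has a Lebesgue-null zero set. Hence products of nonzero analytic functions are nonzero, and integration over a fixed closed ball in $\Theta$ defines an inner product on analytic functions. Linear relations can be read from Gram matrices for this inner product, whose entries are measurable in the points. So $R(V)$ and the property of being determined are measurable.

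\section{Dimension counting and symmetrization}

\begin{lemma}[Rational families satisfy multilinear identities]\label{lem:count}
Consider an analytic family, and let $X_0,X_1,\dots$ be i.i.d.\ from $\mu$. Almost surely, $X_0$ is determined by $X_{1:s}$ only if $X_0\in\xrat$. Moreover, $\PP[X_0\text{ is determined by }X_{1:s}]\to\mu(\xrat)$ as $s\to\infty$.
\end{lemma}

\begin{proof}
For fixed $x_{1:s}$, every determined point lies in $R(\sum_j\mathcal V_j(x_{1:s}))$, which is contained in $\xrat$ up to a null set. Fubini's theorem gives the first claim.

For the second, fix $V$ of dimension $v$ and points $x_1,\dots,x_s\in R(V)$, with $W_{x_i}g_i=f_i$. Let $d_i=\sum_j\dim\mathcal V_j(x_{1:i})$, so that $d_0=1$. We have
\[
\mathcal V_{j+1}(x_{1:i})=\mathcal V_{j+1}(x_{1:i-1})+W_{x_i}\mathcal V_j(x_{1:i-1}).
\]
Thus $d_i\ge d_{i-1}$. If $x_i$ is not determined by its predecessors, all these sums are direct, and $d_i=2d_{i-1}$.

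Multiplication by $\prod_ig_i$ is injective and maps each $W_I$ to a product of $s$ elements of $V$. Such products span a space of dimension at most $(s+1)^v$. Hence $d_s\le(s+1)^{v+1}$. So at most $(v+1)\log_2(s+1)$ of the points are not determined by their predecessors.

Let $\rho_s$ be the probability that $X_0$ is not determined by $X_{1:s}$. It is nonincreasing in $s$. Applying the previous bound to those of $X_1,\dots,X_s$ that lie in $R(V)$ gives
\[
s\rho_s\le\sum_{i=0}^{s-1}\rho_i\le s\{1-\mu(R(V))\}+(v+1)\log_2(s+1).
\]
Let $s\to\infty$ and take the supremum over $V$. This gives $\lim\rho_s\le1-\mu(\xrat)$, and the first claim gives the reverse inequality.
\end{proof}

Let $m=n_2+1$ and $N=n_1+n_2+n_3+1$. List all observations as $z_i=(x_i,y_i)$. Slot $1$ holds the test point, slots $2,\dots,m$ hold the target points, and the other slots hold the source points. For a given procedure, let
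\[
\varphi(z_1,\dots,z_N)=\PP[y_1\in\hat C(x_1)\mid\text{data}]-(1-\alpha).
\]
This function ignores the labels in the unlabeled slots. Given $x_1$, two labels $y,y'$, and $z_2,\dots,z_N$, define
\begin{equation}\label{eq:A}
A=\frac1{(N-1)!}\sum_\sigma\big\{\varphi((x_1,y),z_\sigma)-\varphi((x_1,y'),z_\sigma)\big\}\prod_{i=2}^mW_{x_{\sigma(i)}}\ \in\mathcal V_{m-1}(x_{2:N}),
\end{equation}
where $\sigma$ ranges over permutations of $\{2,\dots,N\}$.

\begin{lemma}[Coverage implies a multilinear identity]\label{lem:sym}
There is $A'\in\mathcal V_m(x_{2:N})$ with the following property. If the coverage error at $(\PP_1,\theta)$ is at most $\varepsilon$ for every finitely supported $\PP_1$, then
\[
|W_{x_1}(\theta)A(\theta)-A'(\theta)|\le2N(2e)^N\max_iw_\theta(x_i)^m\,\varepsilon.
\]
\end{lemma}

\begin{proof}
Let $F(z)=\varphi(z)\prod_{i\le m}w_\theta(x_i)$, and let $\bar F$ be its average over all $N!$ permutations of the arguments. For any $\PP_1$, the integral $\int F\,d\PP_1^N$ is $\E_1[w_\theta]^m$ times the signed coverage error. Let $P_I=|I|^{-1}\sum_{i\in I}\delta_{z_i}$. Then $|I|^N\int F\,dP_I^N$ is the sum of $F(z_{f(1)},\dots,z_{f(N)})$ over all maps $f:[N]\to I$. Inclusion--exclusion isolates the bijections:
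\[
N!\,\bar F(z)=\sum_{\emptyset\ne I\subseteq[N]}(-1)^{N-|I|}|I|^N\int F\,dP_I^N.
\]
Since $N^N/N!\le e^N$, we get $|\bar F(z)|\le(2e)^N\max_iw_\theta(x_i)^m\varepsilon$.

Now take $N$ times the difference between $\bar F$ at $y_1=y$ and at $y_1=y'$. Permutations that put point $1$ in the test slot contribute $W_{x_1}A$. Those that put it in an unlabeled slot contribute zero. Those that put it in a labeled source slot contribute an element of $\mathcal V_m(x_{2:N})$, which we call $-A'$.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\subsection{Part (a)}

Exactness and Lemma~\ref{lem:sym} give $W_{x_1}A=A'$. So $A=0$ unless $x_1$ is determined by $x_{2:N}$. By Lemma~\ref{lem:count} and Fubini's theorem, for $\mu$-almost every $x_1\notin\xrat$ we have $A=0$ for $\mu^{N-1}$-almost every $x_{2:N}$, whatever the labels. Integrating \eqref{eq:A} over $z_{2:N}\sim\PP_1^{N-1}$ gives
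\[
\E_1[w_\theta]^{m-1}\big\{\PP[y\in\hat C(x_1)]-\PP[y'\in\hat C(x_1)]\big\}=0.
\]
If $n_2=0$, then $A$ is a constant, so $A\ne0$ implies $W_{x_1}\in\mathcal V_1(x_{2:N})$. The same argument then applies with $\xlin$. \qed

\subsection{Part (b)}

\begin{lemma}[Analysis of Algorithm \ref{alg:exact}]\label{lem:ledger}
Fix the pilot. Suppose \eqref{eq:transfer} holds and $|a_t|,|b_t|\le L\le\beta T$. Then the coverage is exactly $1-\alpha$, and for an absolute constant $C$,
\[
\PP[\hat C(X)\ne C_0(X)]\le2\kappa+C\beta^{-2}\big(\E_2|\bar a-1|+|\E_2\psi|+L/\sqrt T\big).
\]
\end{lemma}

\begin{proof}
\emph{Exactness.} Each step has size at most $\beta$. So the stopping rule ensures $-\alpha\kappa\le u_t\le1-\kappa$ and $|v_t|\le\alpha\kappa$. The threshold for $U$ equals $1-\alpha+\alpha u_T-v_T$ if $y\in C_0(x)$, and $(1-\alpha)(1-u_T)-v_T$ otherwise. Both lie in $[0,1]$, since $\alpha\le1/2$ and $\kappa\le1/4$.

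The coverage is therefore $1-\alpha+\E[\mathcal M_T]$, where $\mathcal M_t=\E_2[u_t\psi]-v_t$ and $\E_2$ integrates over the test point only. Since $\gamma_t$ depends only on earlier steps, the increment of $\mathcal M_t$ has conditional mean $T^{-1}\E_1[(r\bar a-\bar b)\gamma_t\psi]=0$. Hence $\E[\mathcal M_T]=0$.

\emph{Agreement with the pilot.} Let $u_t^\circ,v_t^\circ,\mathcal M_t^\circ$ be the processes obtained by dropping the condition on $v_{t-1}$ from $\gamma_t$. They coincide with the original processes if $\max_t|v_t^\circ|\le\beta$. Put
\[
\zeta(x)=\max_{t\le T}\Big|\frac1T\sum_{j\le t}(a_j(x)-1)\Big|,\qquad u_t^*=\min\{t/T,\,1-2\kappa\}.
\]
Doob's $L^2$ inequality gives $\E\,\E_2\zeta\le\E_2|\bar a-1|+2L/\sqrt T$. Since $\mathcal M^\circ_t$ is also a martingale, it gives $\E\max_t|\mathcal M_t^\circ|\le4L/\sqrt T$ as well.

If $\zeta(x)\le\beta$, then $u_t^\circ(x)$ never falls below $-\beta$. It follows $T^{-1}\sum_{j\le t}a_j(x)$ until it first exceeds $1-2\kappa$, and then stays fixed. In this case $|u_t^\circ(x)-u_t^*|\le\zeta(x)+L/T$. Otherwise, $|u_t^\circ(x)-u_t^*|\le2\le2\zeta(x)/\beta$. Thus
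\[
\rho:=\E_2\max_t|u_t^\circ-u_t^*|\le2\E_2\zeta/\beta+L/T,\qquad
\max_t|v_t^\circ|\le|\E_2\psi|+\rho+\max_t|\mathcal M_t^\circ|.
\]
By Markov's inequality, the two versions differ with probability at most $\beta^{-1}(|\E_2\psi|+\E\rho+4L/\sqrt T)$.

Finally, the two thresholds for $U$ differ by $u_T(x)$. So given the data, $\hat C(x)=C_0(x)$ with probability at least $u_T(x)$. Since $\E\,\E_2[1-u_T^\circ]\le2\kappa+\E\rho$, the bound follows.
\end{proof}

It remains to construct the pairs $(a_t,b_t)$. Let $L=\log n$, $T=\lfloor n/L^2\rfloor$ and $\kappa=\min\{\eta/2,1/4\}$. Split each sample into three parts of size at least $\lfloor n/3\rfloor$. For the finitely many $n$ too small for the construction below, return the trivial set.

\emph{Choosing the identities.} For each $s$ and each tuple in which $x_0$ is determined by $x_{1:s}$, choose a relation \eqref{eq:relation} with $A=\sum_Ic_IW_I$, $A'=\sum_Ic_I'W_I$ and $\sum_I(|c_I|+|c_I'|)=1$. For other tuples, set all coefficients to zero. To make the choice measurable, take the least possible $j$. Then normalize the first column with $A\ne0$ of the orthogonal projector onto the coefficient vectors that satisfy $W_{x_0}A=A'$.

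For a function $f$ on $\xx$, write $A[f]=\sum_Ic_If_I$ and $A'[f]=\sum_Ic_I'f_I$. Both sides of \eqref{eq:relation} have degree $j+1$, so normalizing $w_\theta$ preserves it:
\begin{equation}\label{eq:rrel}
r(x_0)A[r]=A'[r]\quad\text{for every tuple and every instance.}
\end{equation}
By Fubini's theorem, almost every $\theta$ has the following property: for all $s$, we have $A[w_\theta]\ne0$ for $\mu^{s+1}$-almost every tuple in which $x_0$ is determined. Call such a $\theta$ \emph{regular}.

\emph{A rough estimate of $r$.} Fix nested finite partitions that generate the $\sigma$-field of $\xx$. Choose an index tending to infinity with $n$ for which the partition has at most $\sqrt n$ cells. On each cell, let $\hat r$ be the ratio of target to source frequencies in the first part of the data, or zero if undefined. Both frequency vectors have expected $\ell_1$ error $O(n^{-1/4})$. The cell averages of $r$ converge to $r$ in $L^1(\mu)$ by martingale convergence. Hence $\hat r\to r$ in $\mu$-measure, in probability.

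\emph{The random functions.} For positive integers $s,K$ with $2^sK\le L$, let
\[
\lambda(x_0,x_{1:s})=\frac{A[\hat r]}{A[\hat r]^2+K^{-2}},\qquad|\lambda|\le K.
\]
Take $s$ unlabeled source points $\xi_i$ and $s$ unlabeled target points $\xi_i'$. Let $\xi^I$ have entry $\xi_i'$ for $i\in I$ and $\xi_i$ otherwise. Define
\[
a(x)=\sum_{I\subseteq[s]}(\lambda c_I)(x,\xi^I),\qquad b(x)=\sum_{I\subseteq[s]}(\lambda c_I')(x,\xi^I).
\]
Both are bounded by $L$. Given $\hat r$, a change of measure shows that $\bar a(x_0)=\int\lambda A[r]\,d\mu^s$ and $\bar b(x_0)=\int\lambda A'[r]\,d\mu^s$. So \eqref{eq:rrel} implies \eqref{eq:transfer}, for every $\hat r$, $s$ and $K$.

For fixed $s,K$, the functions $r(x_0)r_I$ are $\mu^{s+1}$-integrable. Dominated convergence along subsequences shows that $\bar a$ converges in $L^1(\PP_2)$, in probability, to
\[
\bar a_{s,K}(x_0)=\int\frac{A[r]^2}{A[r]^2+K^{-2}}\,d\mu^s\in[0,1].
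\]
Since $|\bar a|\le2^sK$, the convergence also holds in $L^2(\PP_2)$. Now suppose that $\theta$ is regular and $\mu(\xrat)=1$. As $K\to\infty$, $\bar a_{s,K}(x_0)$ increases for almost every $x_0$ to the probability that $x_0$ is determined by $s$ source points. By Lemma~\ref{lem:count} and $\PP_{2,X}\ll\mu$, it follows that
\begin{equation}\label{eq:inf}
\inf_{s,K}\E_2[(\bar a_{s,K}-1)^2]=0.
\end{equation}

\emph{Selecting $s$ and $K$.} If $a,\tilde a$ are independent copies and $X'$ is an independent target point, then $(a(X')-1)(\tilde a(X')-1)$ is unbiased for $\E_2[(\bar a-1)^2]$ and bounded by $(1+L)^2$. Average $T$ such terms from the second part of the data, and select the pair $(s,K)$ with the least average. There are at most $L^2$ pairs, so by Hoeffding's inequality the errors of these averages tend to zero uniformly in probability. Every fixed pair is eventually a candidate. Thus \eqref{eq:inf} implies that the selected pair has $\E_2[(\bar a-1)^2]\to0$ in probability.

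Run Algorithm~\ref{alg:exact} on the third part of the data. Apply Lemma~\ref{lem:ledger} conditionally on the pilot and the first two parts. It gives exactness at every instance. Under the hypotheses of (b), its bound tends to $2\kappa\le\eta$ in probability, and bounded convergence completes the proof. \qed

\subsection{The two examples}\label{app:examples}

In the logistic family, $W_x$ is the same function throughout a level set of $\Phi$. So each level set lies in some $R(V)$, and the atoms of $\Phi(X)$ belong to $\xrat$. Next, condition $\mu$ on the complement of these atoms, if it has positive mass. The subset sums of $\Phi(X_0),\dots,\Phi(X_s)$ are then almost surely distinct. Exponentials with distinct frequencies are linearly independent, so $X_0$ is almost surely not determined. By Lemma~\ref{lem:count}, every $R(V)$ is null for this conditional law.

Now let $w_\theta(x)=(1+\theta_1x)/(1+\theta_2x)$ with $\theta\in(-1,1)^2$. For an exact procedure, Lemma~\ref{lem:sym} gives $W_{x_1}A=A'$. Here $A$ and $A'$ are fixed polynomials in $w_\theta(x_2),\dots,w_\theta(x_N)$. Differentiate in $\theta_1$ at $\theta=(t,t)$, where $w_\theta\equiv1$. This gives
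\[
A[1]\,\frac{x_1}{1+tx_1}=\sum_{i\ge2}b_i\frac{x_i}{1+tx_i}\quad\text{for all }t\in(-1,1),
\]
with constants $b_i$. If $x_1$ differs from the other points, comparing poles gives $A[1]=0$. Integrating \eqref{eq:A} as in part (a) proves the claim.

\section{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:group}}\label{app:upper}

We use the following form of Warren's theorem \citep[Corollary 2.1]{goldberg1995}. Any $J\ge d$ real polynomials of degree at most $D$ in $d$ variables realize at most $(8eDJ/d)^d$ sign patterns in $\{-,0,+\}^J$.

\begin{lemma}[Existence of plans]\label{lem:plan}
Let $M\ge d$, $\ell\ge2$ and $D\ge1$. Every array has a plan satisfying \eqref{eq:reject}. The one of least norm is unique and is a measurable function of the array.
\end{lemma}

\begin{proof}
Fix a finitely supported prior on $\theta$, and let $\nu$ be the corresponding mixture of the $\pi_\theta$. Consider the linear program that maximizes $\sum_t\sum_\omega\nu(\omega)p_{t,\omega_t}(\omega)$ over plans. It is bounded, and $p=0$ is feasible.

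Dualize the constraints \eqref{eq:moments}. The optimal multipliers form polynomials $f_{t,i}$ of degree at most $D$. In the Lagrangian, $p_{t,\omega_t}(\omega)$ has coefficient $\nu(\omega)-f_{t,\omega_t}(\Sigma(\omega))$, and $p_{t,i}(\omega)$ has coefficient $f_{t,i}(\Sigma(\omega))$ for $i\ne\omega_t$. Maximizing subject to the remaining constraints, strong duality shows that the optimal value is
\[
\sum_t\sum_\omega\Big\{\big(\nu(\omega)-f_{t,\omega_t}(\Sigma(\omega))\big)_++\Big(\max_{i\ne\omega_t}f_{t,i}(\Sigma(\omega))\Big)_+\Big\}.
\]
For $u\in\R^d$, let $j_t(u)$ be the least maximizer of $i\mapsto f_{t,i}(u)$. If $\omega_t\ne j_t(\Sigma(\omega))$, the inner maximum is at least $f_{t,\omega_t}(\Sigma(\omega))$, so the term in braces is at least $\nu(\omega)$. All other terms are nonnegative. Hence an optimal plan satisfies
\begin{equation}\label{eq:dual}
\sum_t\E_\nu[1-p_{t,\omega_t}(\omega)]\le\E_\nu\,\#\{t:\omega_t=j_t(\Sigma(\omega))\}.
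\end{equation}

The vector $(j_t(u))_{t\le M}$ is a function of the signs of the $M\ell^2$ polynomials $f_{t,i}-f_{t,i'}$ at $u$. By Warren's theorem, it ranges over a set $\mathcal J\subseteq[\ell]^M$ with $\log|\mathcal J|\le\Gamma$. For $j\in\mathcal J$, let $H_j=\#\{t:\omega_t=j_t\}$. Under each $\pi_\theta$ the rows are independent, so Jensen's inequality gives
\[
\E_{\pi_\theta}\max_{j\in\mathcal J}H_j\le\log\sum_{j\in\mathcal J}\E_{\pi_\theta}e^{H_j}\le\Gamma+(e-1)\sum_t\max_i\pi_{\theta,t}(i).
\]
Together with \eqref{eq:dual}, this shows that some plan satisfies \eqref{eq:reject} on average over the prior.

The plans form a compact convex set, and \eqref{eq:reject} is affine in the plan. By the minimax theorem, for each finite set of parameters, one plan satisfies \eqref{eq:reject} for all of them. By compactness, one plan satisfies it for all $\theta\in\R^d$.

The set of such plans is nonempty, convex and compact, so its element of least norm is unique. As a function of the features of the array, this set has a closed graph and lies in a fixed cube. The measurable maximum theorem gives measurability.
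\end{proof}

Consider a block whose query is a target point. Attach to every unlabeled entry a hidden label drawn from the common law of $Y\mid X$, and call the entries $z_{t,i}$. Define the sub-probability measures
\[
\Qa(g)=\E\big[p_{\tau,\omega_\tau}(\omega)g(z_{\tau,\omega_\tau})\big],\qquad
\Qs(g)=\E\sum_{i\ne\omega_\tau}p_{\tau,i}(\omega)g(z_{\tau,i}).
\]

\begin{lemma}[Accepted and selected points have nearly the same law]\label{lem:sampler}
We have $\Qa\le\PP_2$. If $r\le B$, then $1-\Qa(1)\le\Gamma/M+2B/\ell$. If the spread is at most $e^{D/(8M)}$, then $|\Qa(g)-\Qs(g)|\le2e^{-D}$ for all measurable $g$ with $|g|\le1$.
\end{lemma}

\begin{proof}
The first claim holds because $z_{\tau,\omega_\tau}\sim\PP_2$. The joint law of $(\tau,\omega,z)$ is
\[
M^{-1}\ell^{-M}\prod_tr(x_{t,\omega_t})\,d\PP_1^{M\ell}(z).
\]
So $\tau$ is independent of $(\omega,z)$, and $\omega\mid z\sim\pi_\theta$. Each row has density $\ell^{-1}\sum_ir(x_{t,i})$ with respect to $\PP_1^\ell$. Therefore $\E\max_i\pi_{\theta,t}(i)=\ell^{-1}\int\max_ir(x_i)\,d\PP_1^\ell\le B/\ell$. Averaging \eqref{eq:reject} over the array and dividing by $M$ gives the second claim.

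For the third, condition on $z$ and $\tau$. The conditional contribution to $\Qa(g)-\Qs(g)$ is
\begin{equation}\label{eq:diff}
\sum_ig(z_{\tau,i})\sum_\omega\big(2\cdot\one[\omega_\tau=i]-1\big)p_{\tau,i}(\omega)\pi_\theta(\omega).
\end{equation}
Write $\pi_\theta(\omega)=c\,e^{u(\omega)}$, where $u(\omega)=\langle\theta,\Sigma(\omega)\rangle-\min_{\omega'}\langle\theta,\Sigma(\omega')\rangle$. The bound on the spread gives $0\le u\le D/8$ almost surely. The function $f=c\sum_{j\le D}u^j/j!$ is a polynomial of degree at most $D$ in $\Sigma(\omega)$. By Taylor's theorem and $e^2<8$,
\[
0\le\pi_\theta-f\le\pi_\theta\frac{u^{D+1}}{(D+1)!}\le\pi_\theta\,(e/8)^{D+1}\le\pi_\theta\,e^{-D}.
\]
By \eqref{eq:moments}, the expression \eqref{eq:diff} vanishes when $\pi_\theta$ is replaced by $f$. Since $\sum_ip_{\tau,i}(\omega)\le2$, it is at most $2e^{-D}$ in absolute value.
\end{proof}

\textbf{Parameters.} For a sufficiently large absolute constant $C_1$, take
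\[
k=\Big\lceil\frac{C_1}{\delta^2}\log\frac1\delta\Big\rceil,\quad
\ell=\Big\lceil\frac{32B}\delta\Big\rceil,\quad
M=\Big\lceil\frac{C_1d}\delta\log G\Big\rceil,\quad
D=\Big\lceil8M\log\frac1\varepsilon\Big\rceil,\quad\text{where }G=\frac{dB}\delta\log\frac1\varepsilon.
\]
Here $G\ge4\log2>e$ and $\Gamma=O(d(\log G+\log C_1))$. So $\Gamma/M\le\delta/16$ when $C_1$ is large. Also, $2e^{-D}\le2\varepsilon^{8M}\le\min\{\varepsilon,\delta/8\}$ and $e^{D/(8M)}\ge1/\varepsilon$. The algorithm uses $n_1\le(k+1)\ell$, $n_2\le(k+1)M$ and $n_3\le(k+1)M\ell$, as claimed.

\textbf{Coverage.} Let $g(x,y)$ be the probability that the conformal set at $x$ contains $y$, minus $1-\alpha$. This probability is over $U$ and the $k$ calibration blocks, which are independent of the test block. Rejected test points are covered with probability exactly $1-\alpha$. So the signed coverage error equals $\Qa(g)$.

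Given $k'$, the selected points are i.i.d.\ from $\tilde{\mathbb Q}=\Qs/\Qs(1)$. Randomized conformal prediction is exact when the calibration and test points are i.i.d.\ \citep{vovk2005}. Hence $\Qs(g)=0$, which also holds if $\Qs=0$. Lemma~\ref{lem:sampler} gives $|\Qa(g)|\le\varepsilon$, proving (a).

For Corollary~\ref{cor:group}, define $g$ using the method of \citet{gibbs2025} and multiply it by $\one[x\in G_j]$. Their identity gives $\Qs(g)=0$, and the same argument applies.

\textbf{Accuracy.} By Lemma~\ref{lem:sampler}, the test point is rejected with probability at most $\delta/8$. For every event $E$, we have $\tilde{\mathbb Q}(E)\ge\Qs(E)\ge\PP_2(E)-\delta/4$. So $\tilde{\mathbb Q}$ is within $\delta/4$ of $\PP_2$ in total variation, and $\Qs(1)\ge3/4$.

By the Hoeffding and Dvoretzky--Kiefer--Wolfowitz inequalities, the following holds with probability at least $1-\delta/2$: we have $k'\ge k/2\ge2/\delta$, and the empirical distribution function of the selected scores is uniformly within $\delta/2$ of the target distribution function of $S$. On this event:
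\begin{itemize}
\item if $S(x,y)<q_{1-\alpha-\delta}$, then $\#\{j:S_j>S(x,y)\}>k'(\alpha+\delta/2)\ge\alpha(k'+1)$, so $y$ is included;
\item if $S(x,y)>q_{1-\alpha+\delta}$, then $1+\#\{j:S_j\ge S(x,y)\}\le1+k'(\alpha-\delta/2)\le\alpha(k'+1)$, so $y$ is excluded.
\end{itemize}
This proves (b). \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In both parts, $\yy=\{0,1\}$ and $S(x,y)=y$. The \emph{reference instance} has $X$ uniform on $\xx$, $Y\equiv0$ and $\theta=0$. There $q_{1-\alpha+\delta}=0$, so an $\varepsilon$-good procedure satisfies
\begin{equation}\label{eq:ref}
\PP[1\in\hat C(X)]\le\delta\le1/4,\qquad\PP[0\in\hat C(X)]\ge1/2-\varepsilon.
\end{equation}

\textbf{Part (a).} Let $\xx=[d]\times[0,1]$ and $\Phi_j(g,u)=u\,\one[g=j]$. For $\theta\in[0,1]^d$ we have $1\le w_\theta\le e$, so every instance with such a $\theta$ has spread at most $e$. Apply Lemma~\ref{lem:sym} with $y=1$, $y'=0$ and all other labels zero. Writing $\Phi_I=\sum_{i\in I}\Phi(x_i)$, we obtain
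\[
H(\theta):=(W_{x_1}A-A')(\theta)=\sum_{|I|=m}c_Ie^{\langle\theta,\Phi_I\rangle},\qquad
\sup_{\theta\in[0,1]^d}|H(\theta)|\le2N(2e^2)^N\varepsilon.
\]
Only $W_{x_1}A$ contributes to sets $I$ that contain $1$. By \eqref{eq:A}, $c_{[m]}=\Delta/\binom{N-1}{m-1}$, where $\Delta\in[-1,1]$ is the average of the term in braces over permutations preserving $\{2,\dots,m\}$. Let $x_1,\dots,x_N$ be i.i.d.\ uniform. Then \eqref{eq:ref} gives
\begin{equation}\label{eq:Delta}
\E\Delta=\PP[1\in\hat C(X)]-\PP[0\in\hat C(X)]\le-1/4+\varepsilon.
\end{equation}

\emph{Separation.} Let $h=\lceil6N/d+\log_2(40d)\rceil$, $K=2^h$ and $\gamma=3^{-h}/(80d)$. A binomial variable with mean at most $h/6$ exceeds $h$ with probability at most $2^{-h}$. So with probability at least $39/40$, each of the $d$ groups has at most $h$ points.

Given such a grouping, each nontrivial $\{-1,0,1\}$-combination of the coordinates $u_i$ within a group has density at most one. The probability that any of them has absolute value below $\gamma$ is at most $2\gamma d3^h=1/40$. Thus, with probability at least $19/20$, every group has at most $K$ subset sums, which lie in $[0,K]$ and are $\gamma$-separated. Work on this event.

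\emph{Extracting one coefficient.} For group $j$, consider the nodes $e^{\sigma/K}\in[1,e]$, where $\sigma$ ranges over its subset sums. They are $\gamma/K$-separated. Let $\sum_{t=0}^{K-1}\lambda_{j,t}v^t$ be the Lagrange polynomial that equals one at the node for $\sigma=(\Phi_{[m]})_j$ and zero at the others. Its product formula gives $\sum_t|\lambda_{j,t}|\le(4K/\gamma)^K$. Since the vector $\Phi_I$ determines $I$,
\[
c_{[m]}=\sum_{t\in\{0,\dots,K-1\}^d}\Big(\prod_{j=1}^d\lambda_{j,t_j}\Big)H(t/K).
\]
Using $d\le2^h$ and $N\le h2^h$, we get
\[
|\Delta|\le2^N(4K/\gamma)^{dK}\cdot2N(2e^2)^N\varepsilon\le\exp(e^{C'h})\,\varepsilon
\]
for an absolute constant $C'$. With \eqref{eq:Delta}, this gives $1/4-\varepsilon\le1/20+\exp(e^{C'h})\varepsilon$, which proves (a).

\textbf{Part (b).} Let $h=\lceil\log_2(16n_1)\rceil\le d$, let $\xx=\{0,1\}^h$, and let $\Phi(x)$ be $x$ padded with zeros. Fix $x^*\in\xx$. Consider the source distribution with $X$ uniform and $Y=f(X)$, where $f(x)=\one[x=x^*]$. Let $c(x)=\PP[f(x)\in\hat C(x)]-(1-\alpha)$. Since $n_2=0$, this function does not depend on $\theta$. For $\theta\in\{0,1/h\}^h$ we have $1\le w_\theta\le e$, so
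\[
\Big|\sum_xe^{\langle\theta,x\rangle}c(x)\Big|\le e\,2^h\varepsilon.
\]
With $b=e^{1/h}$, we have $\one[x_j=1]=(b^{x_j}-1)/(b-1)$ and $\one[x_j=0]=(b-b^{x_j})/(b-1)$. Multiplying over $j$ writes $\one[x=x^*]$ as a combination of these exponentials, with coefficients of total absolute value at most $(4h)^h$. Hence $|c(x^*)|\le e(8h)^h\varepsilon$.

The data can be coupled with those of the reference instance so that they agree unless a labeled point equals $x^*$. This has probability at most $n_12^{-h}\le1/16$. So at the reference instance,
\[
\PP[1\in\hat C(x^*)]\ge\tfrac12-\tfrac1{16}-e(8h)^h\varepsilon\quad\text{for every }x^*.
\]
Averaging over $x^*$ and using \eqref{eq:ref} gives $\varepsilon\ge3/\{16e(8h)^h\}\ge n_1^{-C\log\log n_1}$. \qed

\end{document}
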